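\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\title{Polynomial-Time Near-Minimax Prediction for Renewal and Semi-Markov Processes Observed in Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Chen and Ma recently attained the minimax Kullback--Leibler prediction
rate $n^{-1/2}$ in polynomial time for a renewal process that is observed
exactly. We treat noisy observations, where the gaps are hidden and the
log-likelihood need not be concave. For an arbitrary unknown finite-mean
gap law and an unknown nondegenerate binary channel, we give a
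deterministic polynomial-time predictor with risk $O(n^{-1/2}\log^2n)$
whenever the mean number of false events per renewal is bounded. The
same bound holds under erasures, for finite-level change-point models
with an arbitrary hazard, and for hidden semi-Markov models with linearly
independent emissions and bounded mean sojourn times. In each case it is
minimax up to logarithms, and no mixing or bounded-support assumption is
made. With no bound on false events or means, we obtain the weaker risk
$O(n^{-1/3}\log n)$. The main step bounds the redundancy of a forward
filter by a linear regret whose gradients can be estimated without bias
from the noisy data.
\end{abstract}

\section{Problem and contribution}
Let $S_1,S_2,\ldots$ be a stationary binary renewal process with an
unknown gap law $\mu$ of finite mean $m_\mu$. A detector reports $Y_t=1$
with probability $\psi$ if $S_t=1$, and with probability $\phi<\psi$
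if $S_t=0$, independently over time. On average it records
$f=\phi(m_\mu-1)$ false events per renewal. A predictor $q_n$ sees only
$Y_1^n$ and has risk
\[
 {\cal L}_n(P,q_n)=\E_P\,\KL\bigl(P(Y_{n+1}\in\cdot\mid Y_1^n)
                       \,\|\,q_n(\cdot\mid Y_1^n)\bigr),
\]
measured in nats. Without noise, the minimax risk has order $n^{-1/2}$
\cite[Theorem 4]{hjw}, and Chen and Ma \cite{cm} attain this order in
polynomial time. They leave noisy observations and dependent gaps open.
Their algorithm starts from the histogram of observed gaps, which noise
hides. Passing their code through a known channel preserves its
statistical guarantee, but evaluating the result requires a sum over
all hidden words.

We work in a larger model, which also permits dependence between gaps.
There are $k$ regimes, a transition matrix $p$, and a set $\F$ of
\emph{free} regimes. A free regime $a$ has $p_{aa}=0$ and an arbitrary
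finite-mean sojourn law $\mu_a$ on $\{1,2,\ldots\}$. Every other regime
has sojourn time one and may repeat. The hidden chain $Z_t=(S_t,T_t)$
records the regime and its remaining time. If $T_t>1$, it decrements
$T_t$. If $T_t=1$, it draws $S_{t+1}$ from row $S_t$ of $p$ and then
$T_{t+1}$ from $\mu_{S_{t+1}}$. Given this chain, the outputs
$Y_t\sim W_{S_t}$ are independent and lie in an alphabet of size $\ell$.
This is the explicit-duration hidden semi-Markov model \cite{yu}, with
Markovian regimes allowed as in \cite{gue}. A renewal process has
regimes $\{0,1\}$, $\F=\{0\}$, and $p_{11}=\mu(1)$.

We assume that, for an integer $\sigma\ge1$, there are functions $\xi_a$
with
\begin{equation}
 \sum_yW_b(y)\xi_a(y)=\ind_{\{a=b\}},\qquad
 |\xi_a|\le\sigma,\qquad |1-\xi_a|\le\sigma .            \label{eq:xi}
\end{equation}
Some such $\sigma$ exists exactly when the $W_a$ are linearly independent.
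For $a\in\F$, start the chain from $Z_0=(a,1)$, and let $\Theta^a_i$
count the positive times spent in $a$ before the $i$th time spent
outside $a$. Using the lowest median, put
\begin{equation}
 v_a=\sum_yW_a(y)|1-\xi_a(y)|,\qquad
 M_a=\sup_{i\ge1}\frac{\operatorname{med}\Theta^a_i}{i},\qquad
 \kappa=1+\max_{a\in\F}v_aM_a,                           \label{eq:kappa}
\end{equation}
with $\kappa=1$ if $\F$ is empty. Thus $\kappa-1$ measures the noise
accumulated in a regime per step spent outside it. For the renewal
detector, $\kappa\le1+4\sigma f$.

\begin{theorem}\label{thm:main}
Fix $k,\ell,\sigma$. There is a deterministic predictor $q_n$,
computable in time polynomial in $n$, such that for every $n\ge2$ and
every stationary model as above,
\[
 {\cal L}_n(P,q_n)\le C\min\left\{\frac{\kappa^2\log^2n}{\sqrt n},\
                                  \frac{\log n}{n^{1/3}}\right\}.
\]
The constant $C$ and the predictor depend only on $k,\ell,\sigma$.
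If a fixed rational channel $W$ and rational $\xi$ are supplied,
$O(n^{5/2})$ arithmetic operations suffice.
\end{theorem}

\begin{corollary}\label{cor:classes}
The risk is $O(n^{-1/2}\log^2n)$ uniformly over each of these classes.
\begin{enumerate}
\item[(a)] All renewal processes and detectors with
 $\psi-\phi\ge1/\sigma$ and $f\le f_0$, for fixed $f_0$.
\item[(b)] All renewal processes whose symbols are erased independently
 with probability at most $1-1/\sigma$.
\item[(c)] All models satisfying \eqref{eq:xi} in which every regime is
 free and the regimes share one sojourn law, so that the change points
 form an arbitrary renewal process.
\item[(d)] All models satisfying \eqref{eq:xi} with mean sojourn times
 at most $m_0$, for fixed $m_0$.
\end{enumerate}
\end{corollary}

Classes (a) and (b) contain every noiseless renewal process, so their
bound is within a factor $O(\log^2n)$ of minimax.
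Proposition~\ref{prop:lower} shows that the exponent $1/2$ is also
optimal for (c) and (d), and remains optimal for every fixed informative
binary channel. We do not obtain this exponent when $\kappa$ grows as a
power of $n$, as it can when nearly all recorded events are false.

The proof has two parts. Section~\ref{sec:forward} bounds the redundancy
of a forward filter by an expression that involves only the times at
which hidden sojourns end, and not their lengths.
Section~\ref{sec:signed} controls that expression by an online update
driven by signed estimates of those times. The conversion from coding
to prediction is the known one of \cite{hjw}. Throughout, $\|\cdot\|$
is the $\ell_1$ norm, implied constants depend only on $k,\ell,\sigma$,
and the horizon $N$ exceeds a constant depending on them. The uniform
law handles smaller horizons.

\section{Forward codes and recoupling}\label{sec:forward}
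In this section and the next, $W$, $\xi$, and $\F$ are given, and $Z_1$
may have any law. Fix $L\le N$ and $\gamma\ge1$. Call a quantity at time
$t$ \emph{predictable} if it is a function of $y_1^{t-1}$. Suppose we
have predictable positive vectors $\nu^a_t\in\mathbb R^L$ for $a\in\F$,
and $\pi^a_t\in\mathbb R^k$ for all $a$. Set
\[
 h^a_t(j)=\frac{\nu^a_{t,j}\ind_{\{j\le L\}}+N^{-2}}\gamma\quad(a\in\F),
 \qquad h^a_t(j)=\ind_{\{j=1\}}\quad(a\notin\F),\qquad
 \widehat p_t(a,b)=\frac{\pi^a_{t,b}}{\|\pi^a_t\|}.
\]
Assume that on every word, for all $a$, $t$, and $0\le s<N$,
\begin{equation}
 \sum_{j=1}^{N-s}h^a_{s+j}(j)\le1,\qquad \|\pi^a_t\|\le\gamma .
                                                        \label{eq:valid}
\end{equation}
These weights generate a law $Q$. The first regime is uniform. A sojourn
in $a$ that began at $s+1$ emits $y_t\sim W_a$ and then ends with
probability $h^a_t(t-s)/[1-\sum_{j<t-s}h^a_{s+j}(j)]$. If it ends, the
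next regime is drawn from $\widehat p_t(a,\cdot)$. The classical forward
recursion, started from $\alpha_0(a)=1/k$ and $\beta_0=U_0=0$, is
\begin{equation}
\begin{aligned}
 F^a_t(j)&=\alpha_{t-j}(a)\prod_{i=t-j+1}^{t-1}W_a(y_i),&
 \beta_t(a)&=W_a(y_t)\sum_{j=1}^tF^a_t(j)h^a_t(j),\\
 \alpha_t(b)&=\sum_a\beta_t(a)\widehat p_t(a,b),&
 U_t(a)&=W_a(y_t)\bigl[U_{t-1}(a)-\beta_{t-1}(a)+\alpha_{t-1}(a)\bigr].
\end{aligned}                                           \label{eq:forward}
\end{equation}
Here $\beta_t(a)$, $\alpha_t(a)$, and $U_t(a)$ are the joint probabilities
of $y_1^t$ and a sojourn in $a$ that, respectively, ends at $t$, begins
at $t+1$, or contains $t$. Hence $Q(y_1^t)=\sum_aU_t(a)$.

For $a\in\F$, choose a predictable cutoff $1\le J^a_t\le\min(L,t)$ and
define
\begin{equation}
 r^a_{t,j}=\frac{F^a_t(j)\nu^a_{t,j}}
                {\sum_{i\le J^a_t}F^a_t(i)\nu^a_{t,i}}\quad(j\le J^a_t),
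 \qquad r^a_{t,j}=0\quad(j>J^a_t).                       \label{eq:r}
\end{equation}
If the denominator vanishes, let $r^a_t$ be the point mass at $1$.
This probability vector is predictable. In the true process, let
$X^a_t$ indicate $Z_t=(a,1)$, and put
$X^{ab}_t=X^a_t\ind_{\{S_{t+1}=b\}}$. Let $G$ count the sojourns, in
any free regime $a$, that end at a time $t<N$ and have more than
$J^a_t$ steps in $[1,t]$. Write $\bar\mu_{a,j}=\mu_a(j)+N^{-2}$ and
$\bar p_{ab}=p_{ab}+N^{-2}$.

\begin{lemma}[Recoupling bound]\label{lem:recouple}
Under \eqref{eq:valid},
\begin{align*}
 \KL(P_{Y_1^N}\|Q)\le{}&
 \sum_{a\in\F}\E\sum_{t<N}\sum_{j\le L}X^a_tr^a_{t,j}
       \left(\frac{\bar\mu_{a,j}}{\nu^a_{t,j}}-1\right)
 +\sum_a\E\sum_{t<N}\sum_bX^{ab}_t
       \left(\frac{\bar p_{ab}}{\pi^a_{t,b}}-1\right)\\
 &+2N\log\gamma+(\E G+2)(2\log N+1)+\log k .
\end{align*}
\end{lemma}
\begin{proof}
For $a\in\F$ put
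\[
 \rho^a_t=\sum_jr^a_{t,j}\frac{\bar\mu_{a,j}}{\nu^a_{t,j}}>0,\qquad
 \widetilde h^a_t(j)=\frac1\gamma\left(
     \frac{\bar\mu_{a,j}}{\rho^a_t}\ind_{\{j\le J^a_t\}}+N^{-2}\right),
\]
and put $\widetilde h^a_t=h^a_t$ otherwise. By \eqref{eq:r},
$\sum_{j\le J^a_t}F^a_t(j)\bar\mu_{a,j}
=\rho^a_t\sum_{j\le J^a_t}F^a_t(j)\nu^a_{t,j}$. Therefore
\begin{equation}
 \sum_{j\le t}F^a_t(j)\widetilde h^a_t(j)
 \le\sum_{j\le t}F^a_t(j)h^a_t(j).                       \label{eq:dominate}
\end{equation}

Let $\omega$ be a division of $[1,N]$ into labelled sojourns. The joint
mass $Q(\omega,y)$ is a product of $1/k$, the emission probabilities,
one factor $h$ and one factor $\widehat p$ for each ending before $N$,
and a survival factor for the last sojourn. Define
$\widetilde Q(\omega,y)$ by using $\widetilde h$ in place of $h$ at
those endings, with the survival factor unchanged. Its forward variables
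satisfy $\widetilde\alpha_t\le\alpha_t$. Indeed, if this holds before
time $t$, then $\widetilde F^a_t\le F^a_t$, so \eqref{eq:dominate}
gives $\widetilde\beta_t\le\beta_t$. Summing over the start of the last
sojourn gives $\sum_\omega\widetilde Q(\omega,y)\le Q(y)$. The log-sum
inequality now yields
\[
 \KL(P_{Y_1^N}\|Q)\le
 \E\log\frac{P(\omega,Y_1^N)}{\widetilde Q(\omega,Y_1^N)},
\]
where $\omega$ is the true division.

In this ratio the emissions cancel, the initial label contributes
$\log k$, and the lengths of sojourns outside $\F$ contribute nothing.
A transition from $a$ to $b$ contributes at most
$\log\gamma+\log(\bar p_{ab}/\pi^a_{t,b})$. An interior free sojourn
ending at $t$ with length $j\le J^a_t$ contributes
\[
 \log\frac{\mu_a(j)}{\widetilde h^a_t(j)}\le\log\gamma+\log\rho^a_t .
\]
Any other free sojourn is the first, the last, or counted by $G$. Its
true factor is at most one. Its factor in $\widetilde Q$ is at least
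$1/(\gamma N^2)$; for the last sojourn this follows from
\eqref{eq:valid}. Apply $\log x\le x-1$. Since $\rho^a_t-1\ge-1$,
extending the sum of the terms $\rho^a_t-1$ to all free endings before
$N$ costs at most $G+1$. There are at most $N$ sojourns and $N$
transitions, which proves the bound.
\end{proof}

A direct comparison of the two joint laws would charge
$\log(\mu_a(j)/h^a_t(j))$ at the true length $j$. The natural unbiased
estimate of that charge multiplies about $j$ channel inverses, and its
variance can be exponential in $j$. After recoupling, the charge
$\log\rho^a_t$ is the same for every admissible length. Only the event
that a sojourn ends has to be estimated.

\section{Learning from signed counts}\label{sec:signed}
We first give a deterministic regret bound for signed, delayed signals.
We then construct signals whose means are proportional to the
coefficients in Lemma~\ref{lem:recouple}, and finally assemble the code.

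\subsection{A multiplicative update}
Let $z_1,\ldots,z_{N-1}\in\mathbb R^L$ satisfy $\|z_t\|\le1$.
Let $\tau(t)\in\{1,\ldots,t\}$ be nondecreasing in $t\le N$, and suppose
that for some $D\ge1$,
\begin{equation}
 \sum_{\tau(t)\le u<t}\|z_u\|\le D .                     \label{eq:delay}
\end{equation}
Put $\Lambda=4\lceil2+\log N\rceil$ and take $A\ge4D(2L+\Lambda)$.

\paragraph{Algorithm 1: update one weight vector.}
Start from $x_{1,j}=1/(\Lambda j)$. The vector used at time $t$ is
$\nu_t=x_{\tau(t)}$. Process the signal $z_t$ as follows.
\begin{enumerate}
\item Set $\lambda_t=\Lambda\|z_t\|\ind_{\{\|x_t\|>1\}}$.
\item For $j=1,\ldots,L$, set
\[
 z'_{t,j}=\frac{x_{t,j}}{\nu_{t,j}}z_{t,j},\qquad
 \delta_{t,j}=\frac{z'_{t,j}-\lambda_tx_{t,j}}{A(x_{t,j}+1/j)}.
\]
\item Let $x_{t+1,j}$ be $x_{t,j}/(1-\delta_{t,j})$, rounded upward with
 relative error at most $\|z_t\|/A^2$.
\end{enumerate}

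\begin{lemma}[Signed regret]\label{lem:regret}
The iterates are positive and satisfy
\begin{equation}
 \|x_t\|\le1+\frac3A,\qquad
 x_{t+1,j}-x_{t,j}\le\iota_{t,j}:=\frac{8|z_{t,j}|}{3A}
                         +\frac{2\|z_t\|x_{t,j}}{A^2},\qquad
 \sum_j\iota_{t,j}\le\frac{3\|z_t\|}A .                  \label{eq:increase}
\end{equation}
Put $V=\sum_{t,j}j|z_{t,j}|$. If $w\in\mathbb R^L$ has $w_j\ge N^{-2}$
and $\|w\|\le1+1/N$, then
\begin{equation}
 \sum_{t<N}\sum_jz_{t,j}\left(\frac{w_j}{\nu_{t,j}}-1\right)
 \le C\left(A\log^2N+\frac{D(V+N\log N)+N\log^2N}{A}\right).
                                                        \label{eq:regret}
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta_j=(2j+\Lambda)/A\le1/(4D)$. We show by induction that
$|\log(x_{t+1,j}/x_{t,j})|\le2\eta_j\|z_t\|$. The earlier steps and
\eqref{eq:delay} give $|\log(x_{t,j}/\nu_{t,j})|\le2D\eta_j\le1/2$, so
\begin{equation}
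 |z'_{t,j}|\le2|z_{t,j}|,\qquad
 |z'_{t,j}-z_{t,j}|\le4D\eta_j|z_{t,j}|.                 \label{eq:stale}
\end{equation}
Hence $|\delta_{t,j}|\le\eta_j\|z_t\|\le1/4$. The bound
$|\log(1-\delta)|\le\frac43|\delta|$ and the rounding tolerance
complete the induction.

Since $4/5\le1/(1-\delta_{t,j})\le4/3$,
\[
 x_{t+1,j}-x_{t,j}\le\iota_{t,j}
       -\frac{4\lambda_t}{5A}\cdot\frac{x_{t,j}^2}{x_{t,j}+1/j}.
\]
If $\|x_t\|\le2$, then $\sum_j\iota_{t,j}\le3\|z_t\|/A$, because
$A\ge40$. If also $\|x_t\|>1$, Cauchy--Schwarz gives
\[
 \sum_j\frac{x_{t,j}^2}{x_{t,j}+1/j}
 \ge\frac{\|x_t\|^2}{\|x_t\|+1+\log L}\ge\frac4\Lambda .
\]
The subtracted terms then total at least $16\|z_t\|/(5A)$, and the norm
does not increase. As $\|x_1\|\le1$, this proves \eqref{eq:increase}.

For the regret, suppress the indices $t,j$ and use the identity
\begin{equation}
 z\left(\frac w\nu-1\right)
 =A\delta\left(x+\frac1j\right)\left(\frac wx-1\right)
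   +\lambda(w-x)+(z'-z).                                 \label{eq:split}
\end{equation}
The middle terms sum to at most $\Lambda$, since $\lambda_t=0$ unless
$\|x_t\|>1$. By \eqref{eq:stale}, the last terms sum to at most
$4D(2V+N\Lambda)/A$. For the first terms define
\[
 \Phi_j(x)=w_j\log x-\frac{w_j}{jx}-x-\frac{\log x}j,\qquad
 \Phi_j'(x)=\frac{(w_j-x)(x+1/j)}{x^2}.
\]
The inequalities
$\delta\le-\log(1-\delta)\le\delta/(1-\delta)\le\delta+2\delta^2$ imply
\[
 \Phi_j\left(\frac x{1-\delta}\right)-\Phi_j(x)
 \ge\delta\left(x+\frac1j\right)\left(\frac{w_j}x-1\right)
      -2\left(x+\frac1j\right)\delta^2 .
\]
Multiplying an argument $x$ by $1+\varepsilon$ lowers $\Phi_j$ by at
most $\varepsilon(x+1/j)$. Rounding therefore lowers $\sum_j\Phi_j$ by
at most $\Lambda/A^2$ per step. Moreover,
\[
 2A\sum_{t,j}\left(x_{t,j}+\frac1j\right)\delta_{t,j}^2
 \le\frac4A\sum_{t,j}\bigl(j(z'_{t,j})^2+\lambda_t^2x_{t,j}\bigr)
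 \le\frac{16V+8N\Lambda^2}A .
\]
Finally, $\Phi_j$ is largest at $w_j$, and
\[
 \Phi_j(w_j)-\Phi_j(x_{1,j})
 \le w_j\log(2\Lambda N)+w_j\Lambda+x_{1,j}+\frac{2\log N}j .
\]
These bounds sum over $j$ to $O(\log^2N)$. Telescoping the first terms
of \eqref{eq:split} proves \eqref{eq:regret}.
\end{proof}

\subsection{Estimating the end of a sojourn}
Fix $a\in\F$ and drop it from the superscripts of $r,J,\nu$. Put
$e_t=(1-\xi_a(Y_t))/\sigma\in[-1,1]$. The signal is
\begin{equation}
 z_t=\sigma^{-1}\xi_a(Y_t)\,e_{t+1}\,g_t\,r_t,           \label{eq:signal}
\end{equation}
where the gate $g_t\in\{0,1\}$ depends only on $Y_{t+2},Y_{t+3},\ldots$.
We use two choices of gate, cutoff, and delay.

The \emph{plain schedule} has $g_t=1$, $J_t=\min(L,t)$, and
$\tau(t)=\max(1,t-1)$. For it, put $D=1$ and $R=L$.

The \emph{gated schedule} suppresses noise inside long sojourns. For an
integer $1\le K\le2N^{1/6}$, put
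\[
 d=\lceil128\sigma^2K\log N\rceil,\qquad B=8Kd,\qquad D=R=B+2 .
\]
Call a finite interval $I$ an \emph{alarm} if
\[
 \sum_{i\in I}e_i\ge\frac d{2\sigma}\qquad\text{and}\qquad
 \sum_{i\in I}|e_i|\le B .
\]
Let $g_t=1$ exactly when some alarm begins at $t+2$. Let $J_t$ be the
largest $j\le\min(L,t)$ for which $[t-j+1,t-1]$ contains no alarm.
Let $\tau(t)$ be the least $u\ge1$ with $\sum_{i=u+2}^{t-1}|e_i|\le B$.

Write $\kappa_N\le\kappa$ for the quantity in \eqref{eq:kappa} with the
supremum restricted to $i\le N$.

\begin{lemma}[Signals]\label{lem:signals}
For either schedule and every infinite output sequence, $\nu_t$ is
predictable, \eqref{eq:delay} holds, and
\begin{equation}
 \sum_{t<N:\ t-J_t\le s<t}\|z_t\|\le R\qquad(0\le s<N).  \label{eq:overlap}
\end{equation}
In particular $V\le NR$. Under the model, $\E G\le N/L+1$, and there is
a constant $c_a$, independent of $t$, such that
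\begin{equation}
 \E[z_{t,j}\Psi(Y_1^{t-1})]
 =\sigma^{-2}c_a\,\E[X^a_tr_{t,j}\Psi(Y_1^{t-1})]        \label{eq:unbiased}
\end{equation}
for every function $\Psi$. The plain schedule has $c_a=1$. The gated
schedule has $c_a\ge1/4$ if $K\ge\kappa_N$.
\end{lemma}
\begin{proof}
Given the hidden chain and all other outputs, the mean of
$\xi_a(Y_t)(1-\xi_a(Y_{t+1}))$ is
$\ind_{\{S_t=a,\,S_{t+1}\ne a\}}=X^a_t$. Given $Z_t=(a,1)$, the gate is
independent of $Y_1^{t-1}$. This proves \eqref{eq:unbiased} with
$c_a=\Pr(g_0=1\mid Z_0=(a,1))$. At most $N/L$ sojourns have more than
$L$ steps in $[1,N]$. The other assertions for the plain schedule follow
directly from its definition, so consider the gated one.

If $u<\tau(t)$, then $\sum_{i=u+2}^{t-1}|e_i|>B$. An alarm beginning at
$u+2$ must therefore end before $t$. By induction, $Y_1^{t-1}$ determines
all the signals used to form $\nu_t=x_{\tau(t)}$. Also
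$\|z_u\|\le|e_{u+1}|g_u$, so the sum in \eqref{eq:delay} is at most
$\sum_{i=\tau(t)+1}^t|e_i|\le B+2$.

For \eqref{eq:overlap}, let $t_1\le t_2$ be the first and last indices in
the sum whose gate is one. Since $t_2-J_{t_2}\le s<t_1$, the interval
$[t_1+2,t_2-1]$ contains no alarm. The alarm beginning at $t_1+2$ thus
ends at $t_2$ or later. Hence the sum is at most
$\sum_{i=t_1+1}^{t_2+1}|e_i|\le B+2$. Summing over $s$ gives
$V\le\sum_tJ_t\|z_t\|\le NR$.

Next condition on the hidden chain. Within a sojourn in $a$, the $e_i$
are independent and centered. With $\theta=1/(32\sigma K)$, the running
product of $1+\theta e_i$ from a given starting time is a nonnegative
martingale of mean one. On an alarm it is at least
\[
 \exp\left(\frac{\theta d}{2\sigma}-\theta^2B\right)
 =\exp\left(\frac d{128\sigma^2K}\right)\ge N,
\]
because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By the maximal inequality,
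a given time begins an alarm contained in its own sojourn with
probability at most $1/N$. A sojourn counted by $G$ either contains such
an alarm or has more than $L$ steps in $[1,N]$. Thus $\E G\le N/L+1$.

Finally start from $Z_0=(a,1)$, so that $S_1\ne a$. Let $I$ run from time
$2$ to the $(d+1)$st time outside $a$. It contains $d$ times outside $a$
and $\Theta^a_{d+1}$ times in $a$. Since $d+1\le N$ and $K\ge\kappa_N$,
we have $v_a\Theta^a_{d+1}\le(K-1)(d+1)$ with probability at least $1/2$.
Conditionally on any such hidden path,
\[
 \E\sum_Ie_i=\frac d\sigma,\qquad
 \operatorname{Var}\sum_Ie_i\le\E\sum_I|e_i|\le2Kd .
\]
By Chebyshev's inequality, the first alarm condition fails with
probability at most $8\sigma^2K/d\le1/4$. By Markov's inequality, the
second fails with probability at most $1/4$. Hence $c_a\ge1/4$.
\end{proof}

The algorithm does not need to know $c_a$. The process regenerates when
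a sojourn in $a$ ends, so the gate multiplies the mean signal by the same
constant for every observed past.

\subsection{The sequential code}
\begin{theorem}[Efficient coding through a known channel]\label{thm:code}
Given rational $W,\xi$ satisfying \eqref{eq:xi}, with entries of
$O(\log N)$ bits, there is a law $Q_N$ of full support such that, for all
$\F$, $p$, sojourn laws, and initial laws,
\[
 \KL(P_{Y_1^N}\|Q_N)\le
 C\min\{\kappa_N^2\sqrt N\log^2N,\ N^{2/3}\log N\}.
\]
All prefix probabilities along a given word can be computed exactly in
$O(N^{3/2})$ arithmetic operations and polynomial bit time.
\end{theorem}

\paragraph{Algorithm 2: run one forward code.}
Input $\F$ and a schedule. For the plain schedule use
$L=\lceil N^{1/3}\rceil$ and $A=\lceil N^{2/3}/\log N\rceil$. For a gated
schedule use $L=\lceil\sqrt N/\log N\rceil$ and $A=4D(2L+\Lambda)$. In
both cases put $\gamma=1+10R/A+1/N$.
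\begin{enumerate}
\item For each $a\in\F$, obtain $\nu^a_t$ from a copy of Algorithm~1
 with the signals \eqref{eq:signal}.
\item For each $a$, obtain $\pi^a_t$ from a copy of Algorithm~1 in
 dimension $k$, with the same $A$ and with $\tau(t)=\max(1,t-1)$. Its
 signal has coordinates $\xi_a(y_t)\xi_b(y_{t+1})/(k\sigma^2)$, except
 that coordinate $b=a$ is zero when $a\in\F$.
\item At time $t$, process in each copy the signals with index below its
 $\tau(t)$. Store the vectors $\nu^a_t,\pi^a_t,r^a_t$. Then read $y_t$
 and apply \eqref{eq:forward}.
\end{enumerate}
Let $Q_N$ be the equal mixture of the uniform law and of these codes,
over all sets $\F$, the plain schedule, and the gated schedules with
$K=1,2,4,\ldots$ up to $2N^{1/6}$.

\begin{proof}[Proof of the redundancy bound]
We first check \eqref{eq:valid} for every component. Extend the word
arbitrarily to an infinite sequence. By predictability, the weights do
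not depend on the extension. Lemma~\ref{lem:regret} gives
$\|\pi^a_t\|\le\gamma$. For $j\le\min(L,N-s)$, it also gives
\[
 \nu_{s+j,j}\le x_{\tau(s+1),j}+\sum_{u=\tau(s+1)}^{s+j-1}\iota_{u,j}.
\]
Sum over $j$. The first terms total at most $1+3/A$. The terms with
$u\le s$ total at most $3D/A$, by \eqref{eq:delay}. If $s<u<s+j$ and
$z_{u,j}\ne0$, then $u-J_u\le u-j<s$. By \eqref{eq:overlap}, the terms
with $u>s$ therefore total at most $3R/A+4L/A^2\le(3R+1)/A$. As
$1\le D\le R$, we get $\sum_j\nu_{s+j,j}\le1+10R/A$. The terms $N^{-2}$
add at most $1/N$, which proves \eqref{eq:valid}.

Take the component with the true $\F$ and either the plain schedule or
$K\ge\kappa_N$. By \eqref{eq:unbiased}, each sojourn expectation in
Lemma~\ref{lem:recouple} is $\sigma^2/c_a\le4\sigma^2$ times the expected
left side of \eqref{eq:regret}, with $w=(\bar\mu_{a,j})_{j\le L}$.
Given the hidden chain and $Y_1^{t-1}$, the transition signal has mean
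$X^{ab}_t/(k\sigma^2)$. Each transition expectation is thus $k\sigma^2$
times an expected regret with $w=\bar p_{a\,\cdot}$, $D=1$, and
$V\le kN$. Lemmas~\ref{lem:recouple}--\ref{lem:signals} give
\[
 \KL(P_{Y_1^N}\|Q)\le C\left(A\log^2N
   +\frac{ND(R+\log N)+N\log^2N}A+\frac{N\log N}L\right).
\]
For the plain schedule this is $O(N^{2/3}\log N)$. For a gated schedule,
$D=R\asymp K^2\log N$ and $A\asymp K^2\sqrt N$, so it is
$O(K^2\sqrt N\log^2N)$. If $\kappa_N\le N^{1/6}$, some component has
$\kappa_N\le K\le2\kappa_N$. Otherwise the plain bound is the smaller
one. Mixing adds $O(\log N)$.
\end{proof}

\subsection{Operation count and bit complexity}
Recursion \eqref{eq:forward} needs only the entries $F^a_t(j)$ with
$j\le L$ and the total $\sum_{j\le t}F^a_t(j)$. They are updated using
$F^a_{t+1}(1)=\alpha_t(a)$ and $F^a_{t+1}(j+1)=W_a(y_t)F^a_t(j)$.
To maintain $J_t$, test the at most $L$ short intervals ending at $t-1$,
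using prefix sums of $e_i$ and $|e_i|$. The gate $g_u$ is determined by
the largest prefix sum in a window whose two endpoints increase with
$u$. A monotone queue computes all these maxima in $O(N)$ operations.
Each signal is processed once, in $O(L)$ operations, where a rounding
counts as one operation. A component therefore costs $O(NL)$, and the
$O(\log N)$ components cost $O(N^{3/2})$.

A nonzero signal has norm at least $N^{-O(1)}$, because $\|r_t\|=1$.
It suffices to round to $O(\log N)$ significant binary digits, and a zero
signal requires no update. Each update changes $\log x_{t,j}$ by at most
$1/2$. Hence the weights $h^a_t$ and $\widehat p_t$ at one time have a
common denominator of $O(N)$ bits. A term in a forward variable uses at
most one of each per time, so these variables have $O(N^2)$ bits. The
vectors $r_t$ and the unrounded updates then have polynomial length as
well. This completes the proof of Theorem~\ref{thm:code}.

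\section{Risk of the predictor}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=n+1$. We first remove knowledge of the channel. Regard $W$ as a
$k\times\ell$ matrix and $\xi$ as an $\ell\times k$ matrix, so that
$W\xi=I$. Enumerate the pairs $(W',\xi^0)$ with entries in
$N^{-3}\mathbb Z$, where $W'$ is stochastic and $|\xi^0|\le\sigma$
entrywise. Retain a pair if $W'\xi^0$ is invertible and
$\xi'=\xi^0(W'\xi^0)^{-1}$ satisfies \eqref{eq:xi} for $W'$ with
$2\sigma$ in place of $\sigma$. Let $Q^*$ be the equal mixture of the
corresponding codes from Theorem~\ref{thm:code}. There are
$N^{O(k\ell)}$ of them. For one retained pair, $W'-W$ and $\xi'-\xi$ are
$O(N^{-3})$.

Truncate every true sojourn, including the first, at length $N$. The law
of $Y_1^N$ is unchanged. For $i\le N$, truncation does not increase
$\Theta^a_i$, since a truncated sojourn outside $a$ still supplies $N$
steps outside $a$. It also makes $\Theta^a_i\le iN$. Let $P'$ be this
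truncated process observed through $W'$. Each $v_a$ changes by
$O(N^{-3})$, so $P'$ has $\kappa_N\le\kappa+O(N^{-2})$.

The laws of $Y_1^N$ under $P$ and $P'$ are within $O(N^{-2})$ in total
variation. Their entropies differ by $O(1)$, by Fano's inequality.
The uniform components ensure $0\le-\log Q^*\le O(N)$, so the expected
code lengths differ by $O(1)$ too. Theorem~\ref{thm:code} now gives
\begin{equation}
 \KL(P_{Y_1^N}\|Q^*)\le
 C\min\{\kappa^2\sqrt N\log^2N,\ N^{2/3}\log N\}.        \label{eq:red}
\end{equation}

Define
\[
 q_n(y\mid y_1^n)=\frac1n\sum_{t=1}^n
   \frac{Q^*(y_{n-t+1}^n\,y)}{Q^*(y_{n-t+1}^n)},
\]
where $Q^*$ of a short word is its prefix probability. For any stationary
hidden Markov process with hidden chain $Z$, and any coding law $Q^*$,
\cite[Propositions 1 and 2]{hjw} state that this average satisfies
\[
 {\cal L}_n(P,q_n)\le\frac{\KL(P_{Y_1^N}\|Q^*)+I(Z_1;Y_1^N)}n .
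\]
The outputs $Y_1^N$ depend on $Z_1$ only through $(S_1,\min(T_1,N))$.
The mutual information is therefore at most $\log(kN)$, and
\eqref{eq:red} proves the risk bound. The predictor evaluates $Q^*$ along
$\ell n$ words, which takes polynomial bit time. When the channel is
supplied, use $Q_N$ in place of $Q^*$, at a cost of $O(n^{5/2})$
operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
It suffices to bound $\kappa$. The lowest median of a nonnegative
variable is at most twice its mean. In (a), take
$\xi_1(y)=(y-\phi)/(\psi-\phi)$ and $\xi_0=1-\xi_1$. Then
$v_0\le2\sigma\phi$ and $\E\Theta^0_i=(i-1)(m_\mu-1)$, so
$\kappa\le1+4\sigma f$. In (b), take
$\xi_1(y)=\ind_{\{y=1\}}/W_1(1)$ and $\xi_0=1-\xi_1$. Then $v_0=0$ and
$\kappa=1$.

In general $v_a\le\sigma$, and each sojourn in a free regime $a$
immediately follows a sojourn outside $a$. In (d), this gives
$\E\Theta^a_i\le(i-1)m_0$ and $\kappa\le1+2\sigma m_0$. In (c), draw the
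lengths outside $a$ and inside $a$ from two independent sequences with
the common law. Let $n_1$ and $n_2$ be the numbers of terms their
respective partial sums need to reach $i$. By symmetry,
$\Pr(n_1\le n_2)\ge1/2$. On this event at most $n_2-1$ sojourns in $a$
are counted by $\Theta^a_i$, so $\Theta^a_i<i$. Thus $\kappa\le1+\sigma$.
\end{proof}

\section{Noise does not improve the exponent}
Noise also weakens the oracle, so the noiseless lower bound does not
automatically apply to a fixed noisy channel.
\begin{proposition}\label{prop:lower}
Fix a known binary channel with $0\le\phi<\psi\le1$. For large $n$, the
minimax risk is at least $c/(\sqrt n\log n)$, with $c=c(\phi,\psi)>0$,
on each of two classes: renewal processes with $\mu(1)=0$ and
$m_\mu\le4$, and two alternating regimes with a common sojourn law.
\end{proposition}
For $\sigma\ge1/(\psi-\phi)$, the first class lies in (a) with $f_0=3$
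and in (d) with $m_0=3$. The second lies in (c).
\begin{proof}
Put $w=2\lceil C_0\log n\rceil$, where $C_0$ is large in terms of the
channel, and set
\[
 M=\lceil\sqrt{8n}/w\rceil,\qquad \Delta=w^2M,\qquad n'=8\Delta M=O(n).
\]
Draw $\theta$ uniformly from $\{0,1\}^M$. Let $\lambda_\theta$ be uniform
on the $M$ lengths $\Delta+4w(i-1)+2w\theta_i$, which lie in
$[\Delta,2\Delta]$. In the first class, give the runs of zeros the law
$(1-1/\Delta)\delta_1+\lambda_\theta/\Delta$. In the second, give all
runs the law $\lambda_\theta$. In both cases long runs of zeros with law
$\lambda_\theta$ alternate with active stretches. Any $w$ consecutive
symbols in an active stretch contain at least $w/2$ ones.

The word $S_1^n$ is determined by $(S_1,\min(T_1,n))$, by choices
independent of $\theta$, and by at most $\lceil n/\Delta\rceil$ bits of
$\theta$. Hence
\[
 I(\theta;Y_1^n)\le\log(2n)+(M/8+1)\log2 .
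\]

With probability $1-o(1)$, every active stretch that starts in $[2,n']$
has length at least $w$, since the expected number of exceptions is
$O(Mw/\Delta)=o(1)$. Threshold the length-$w$ moving averages of
$(Y_t-\phi)/(\psi-\phi)$ at $1/4$. By Hoeffding's inequality, with
probability $1-o(1)$ this correctly labels every window inside a long
zero run or an active stretch. On these events, consider a maximal block
of at least $w$ zero labels that touches neither end of the sample. It
measures a long zero run with error less than $w$, and so reveals the
index $i$ and the bit $\theta_i$ of that run. Every long zero run farther
than $w$ from both ends is measured in this way.

A long zero run and the following stretch have total mean length at most
$4\Delta$ and variance $O(\Delta^2)$. Thus, with probability $1-o(1)$,
the first $M+3$ such cycles finish by time $n'$. Also, $M$ independent
uniform indices include at least $M/2$ distinct values with probability
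$1-o(1)$. It follows that $H(\theta\mid Y_1^{n'})\le(1/2+o(1))M\log2$.
The Bayes prediction risk at sample size $t$ is
$b_t=I(\theta;Y_{t+1}\mid Y_1^t)$, and the chain rule gives
\[
 \sum_{t=n}^{n'-1}b_t\ge(3/8-o(1))M\log2 .
\]

It remains to compare $b_t$ with $b_n$. By stationarity,
$H(Y_{t+1}\mid Y_1^t)$ and $H_t:=H(Y_{t+1}\mid Y_1^t,\theta)$ are
nonincreasing. The Markov property gives
$H_t\ge H(Y_{i+1}\mid Y_1^i,Z_1,\theta)$ for $i\le t$. For $t\ge n$ we
obtain
\[
 n(b_t-b_n)\le n(H_n-H_t)\le\sum_{i=1}^n(H_i-H_t)
 \le I(Z_1;Y_1^{n+1}\mid\theta)\le\log(2n+2).
\]
Therefore $b_n\ge(3/8-o(1))M\log2/n'-\log(2n+2)/n$, which proves the
claim.
\end{proof}

\section{Prior work and scope}
\subsection{Renewal and hidden Markov prediction}
The order $\sqrt N$ of renewal redundancy is due to Csisz\'ar and
Shields \cite{cs}. The noiseless prediction rate, the suffix average,
and the memory bound are due to Han, Jiang, and Wu \cite{hjw}. The
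closest computational result is that of Chen and Ma \cite{cm}, who use
$O(n^3)$ operations and lose no logarithm. Theorem~\ref{thm:main} loses
a factor $\log^2n$ on their class and keeps their exponent when the
process is hidden.

General hidden Markov predictors do not give this result. For $m$ hidden
states, \cite{hjw} attains the optimal risk in time $n^{O(m^2+m\ell)}$.
In polynomial time it attains $O(\log m\log\ell/\log n)$, by a Markov
approximation related to \cite{sklv}. Our countdown chain has infinitely
many states, and Proposition~\ref{prop:lower} uses more than $\sqrt n$
of them.

\subsection{Learning hidden durations}
Melnyk and Banerjee \cite{mb} give a spectral method for hidden
semi-Markov models. Along with linearly independent emissions, it assumes
bounded durations of positive probability, a full-rank transition matrix,
and independent training sequences. The Baum--Welch guarantees of
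\cite{ybw} require mixing and a suitable initialization. Online EM for
hidden Markov models is studied in \cite{cap}. The change-point filter of
\cite{am} takes the hazard as an input. Corollary~\ref{cor:classes}(c)
competes with the filter that knows the hazard, when there are finitely
many levels.

Baum--Welch also credits length $j$ at time $t$ with a vector like $r_t$.
It weights that vector by the current model's posterior probability that
a sojourn ends at $t$, which is biased when the model is wrong.
The signal \eqref{eq:signal} substitutes an estimate that is unbiased,
up to a constant factor, whatever the current weights are.
Lemma~\ref{lem:recouple} turns this substitution into a global guarantee.

\subsection{Borrowed tools and remaining cases}
Unbiased channel inversion is used in noisy prediction by Weissman and
Merhav \cite{wm}. Regressing on features produced by one's own filter
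resembles pseudolinear regression for linear systems \cite{lju}.
Algorithm~1 is an explicit variant of mirror descent with a sum of
entropy and a logarithmic barrier, a combination used in \cite{bcl}.
The alarm is a standard nonnegative-martingale test. We claim as new the
recoupling bound, its combination with gated signals, and the resulting
prediction guarantees.

The running time for an unknown channel is polynomial only for fixed
$k$ and $\ell$. Linearly dependent emissions are not covered, and neither
are general Markov chains of gap lengths. The redundancy bound holds in
expectation, whereas the type code of \cite{cm} has a pointwise bound.
Finally, for a fixed known channel with $\phi>0$ and unrestricted
$m_\mu$, data processing gives risk $O(n^{-1/2})$ with unlimited
computation. Our polynomial-time bound on that whole class is
$O(n^{-1/3}\log n)$. We have not determined whether this gap can be closed.

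\end{document}
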